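# One Identity for Three Estimators: A Short Proof of the Carryover–Autocorrelation Trade-off in Switchback Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Switchback experiments are a common way to run A/B tests on platforms that can apply only one policy at a time. Wen et al. (2025) showed that, in a Markovian environment, the mean squared error saved by switching within a day is at least an autocorrelation term minus a carryover term, up to a remainder. Their theorem covers model-based, temporal difference and doubly robust estimators, and their proof expands each one separately. This paper derives all three cases from one summation-by-parts identity and Hoeffding's inequality. The resulting bound is two-sided, and two of the three remainders are slightly smaller than before. The original remainder for the doubly robust estimator relies on an implicit condition on the product of the nuisance errors. We state that condition and show that it cannot be omitted.

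## 1. Introduction

***Motivation.*** A platform testing a new policy can keep each policy in place for a whole day, or switch every $m$ time intervals. These are the alternating-day (AD) and switchback (SB) designs. Theorem 1 of Wen et al. (2025) compares their mean squared errors (MSEs) for the average treatment effect (ATE). It gives the same answer for ordinary least squares (OLS), least squares temporal difference (LSTD) and double reinforcement learning (DRL) estimators, which suggests that one argument should cover all three.

***Challenges.*** Two features make the original proof long.

1. The OLS estimator contains **products of estimated matrices**. The original proof uses a Taylor expansion with four first-order terms, an explicit approximate inverse of the Gram matrix, and matrix concentration.
2. The LSTD estimator has **no sample splitting**. The original proof constructs an auxiliary estimator of the importance ratios, then separates approximation and estimation errors in both the ratios and the value functions.

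***Contributions.*** Our proof has three steps.

(i) We write each estimator as an average of the same doubly robust score. For OLS and LSTD, the normal equations leave us free to **choose the weights** in this score. We take state-independent weights for OLS and nonrandom weights for LSTD. The first choice removes the Taylor expansion, and the second removes the auxiliary estimator.

(ii) Summation by parts gives an **exact formula** for the difference between this score and the score with true values and unit weights. The formula shows that all three estimators are close in $L^2$ to one sample mean.

(iii) We compute the variance of that sample mean once.

## 2. Related Works

This paper draws on three lines of research.

***Experimental design.*** The theorem proved here is due to Wen et al. (2025), and we know of no proof other than theirs. Shi et al. (2023) and Luo et al. (2024) earlier compared AD and SB designs in simpler or linear models. Bojinov et al. (2023), Hu and Wager (2022) and Xiong et al. (2024) analyze switchbacks with weighting or difference-in-means estimators. Sun et al. (2024), Wu et al. (2026) and Wen et al. (2026) optimize over other classes of designs.

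***Off-policy evaluation.*** The score we use is that of Kallus and Uehara (2020), built on marginal importance ratios (Liu et al., 2018) and combined with cross-fitting (Chernozhukov et al., 2018). Our Lemma 1 is the usual algebra behind its double robustness. Uehara et al. (2020) and Duan and Wang (2020) relate linear value-based estimators to weighting estimators. Wen et al. (2025) also rewrite LSTD as DRL, using estimated weights. Our variance calculation and our bound on the imbalance of the states follow their ideas, and both are proved in full below.

***Regression as weighting.*** Augmenting least squares with weights in the span of the regressors leaves the estimator unchanged. This observation goes back to Robins et al. (2007). Bruns-Smith et al. (2023) develop it, and Rutgers and Singh (2026) state it for recursive regressions. Our contribution is to choose these weights so that the comparison of designs becomes short.

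## 3. Preliminaries

***Data.*** An experiment lasts $n\ge2$ days, each with $T$ intervals. In interval $t$ we observe a state $S_t$ in a discrete set $\mathcal S\subset\mathbb R^d$, an action $A_t\in\{0,1\}$ and a reward $R_t$. As in the original analysis, the days are i.i.d. Appendix B.3 covers strict alternation across days.

***Model.*** The law of $S_1$ and the functions $p_t$, $r_t$ and $\sigma_e$ below do not depend on the design.

(i) $\mathbb P(S_{t+1}=s'\mid\{S_j,A_j,R_j\}_{j\le t})=p_t(s'|A_t,S_t)$.

(ii) $\mathbb E(R_t\mid\{S_j,A_j\}_{j\le t})=r_t(A_t,S_t)$.

(iii) The errors $e_t=R_t-r_t(A_t,S_t)$ satisfy $\mathrm{Cov}(e_t,e_u)=\sigma_e(t,u)$.

Wen et al. (2025) leave $R_t$ out of the conditioning in (i), but their proofs take $\{e_t\}$ to be independent of all states and actions. That setting is a special case of (i)–(iii).

***Designs.*** Let $m$ divide $T$, and put $Z_t=2A_t-1$. Under $\mathrm{SB}^{(m)}$, the action $A_1$ is a fair coin independent of $S_1$, and
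$$Z_t=z_tZ_1,\qquad z_t=(-1)^{\lfloor (t-1)/m\rfloor}.$$
The AD design is the case $m=T$.

***Objective.*** Let $\mathbb E^a$ denote expectation when action $a$ is applied all day. The target is
$$\mathrm{ATE}=\frac1T\sum_{t=1}^T(\mathbb E^1R_t-\mathbb E^0R_t).$$

***Notation.*** We write $\mathbb P_I$ for the average over a set $I$ of days and $\mathbb P_n$ for the average over all days. The symbol $|\cdot|$ is the Euclidean or operator norm, and $\|X\|=(\mathbb E|X|^2)^{1/2}$.

## 4. Comparison of Switchback Designs

***Toy example.*** Without states, the leading error of a difference in means is the average of $(2/T)\sum_tZ_te_t$ over days. This variable has variance $(4/T^2)\sum_{t,u}z_tz_u\sigma_e(t,u)$. Passing from AD to $\mathrm{SB}^{(m)}$ reduces that variance by
$$
\mathcal A_m:=\frac4{T^2}\sum_{t,u}(1-z_tz_u)\sigma_e(t,u)
=\frac{16}{T^2}\sum_{\substack{0\le k_1<k_2<T/m\\ k_2-k_1\text{ odd}}}\ \sum_{l_1,l_2=1}^m\sigma_e(l_1+k_1m,\,l_2+k_2m).\tag{1}
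$$
Indeed, $1-z_tz_u$ equals $2$ when the block indices of $t$ and $u$ differ by an odd number, and equals $0$ otherwise. Each unordered pair is counted twice.

### 4.1 Methods

Define the value functions by $V_{T+1}^a=0$ and
$$V_t^a(s)=r_t(a,s)+\sum_{s'}p_t(s'|a,s)V_{t+1}^a(s').$$
Then $V_1^a(S_1)=\mathbb E^a(\sum_tR_t\mid S_1)$. The temporal difference error
$$\varepsilon_t=R_t+V_{t+1}^{A_t}(S_{t+1})-V_t^{A_t}(S_t)$$
has mean zero given $(S_t,A_t)$. The first two estimators have the form
$$\widehat{\mathrm{ATE}}=T^{-1}\,\mathbb P_n\big[\widehat V_1^1(S_1)-\widehat V_1^0(S_1)\big].\tag{2}$$

***Model-based method.*** Suppose that
$$r_t(a,s)=\alpha_t+\beta_t^\top s+\gamma_ta,\qquad \sum_{s'}s'p_t(s'|a,s)=\phi_t+\Phi_ts+\Gamma_ta.\tag{3}$$
By backward induction, $V_t^a$ is affine and
$$V_t^a(s)=\alpha_t+\beta_t^\top s+\gamma_ta+V_{t+1}^a(\phi_t+\Phi_ts+\Gamma_ta).\tag{4}$$
For both actions its slope is $b_t=\beta_t+\Phi_t^\top b_{t+1}$, with $b_{T+1}=0$.

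The OLS estimator regresses $R_t$ and $S_{t+1}$ on $X_t=(1,S_t^\top,A_t)^\top$, and runs (4) with the fitted coefficients to obtain $\widehat V$. Then (2) equals $T^{-1}\sum_t(\widehat\gamma_t+\widehat b_{t+1}^\top\widehat\Gamma_t)$, which is the plug-in estimator of Wen et al. (2025).

***LSTD.*** Given basis vectors $\varphi_t(s)$, set $\widehat V_{T+1}^a=0$. For $t=T,\dots,1$, let $\widehat V_t^a=\varphi_t^\top\widehat\theta_{t,a}$ solve the normal equations
$$\mathbb P_n\Big[\varphi_t(S_t)\mathbb I(A_t=a)\big\{R_t+\widehat V_{t+1}^a(S_{t+1})-\widehat V_t^a(S_t)\big\}\Big]=0.\tag{5}$$
If there are several solutions, take the one of minimum norm.

***DRL.*** Let $q_t^a$ be the law of $S_t$ under constant action $a$. Let $q_t^{a,m}$ be its law under $\mathrm{SB}^{(m)}$ given $A_t=a$. The importance ratio is $\omega_t^a=q_t^a/q_t^{a,m}$, with $\omega_1^a=1$.

For any functions $U=\{U_t^a\}$ and $w=\{w_t^a\}$ of the state, with $U_{T+1}^a=0$, put $W_t^a=2\,\mathbb I(A_t=a)w_t^a(S_t)$ and define the score
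$$\psi(U,w)=\frac1T\sum_{a=0}^1(2a-1)\Big[U_1^a(S_1)+\sum_{t=1}^TW_t^a\big\{R_t+U_{t+1}^a(S_{t+1})-U_t^a(S_t)\big\}\Big].\tag{6}$$
DRL splits the days into a fixed number $K$ of equal folds, independently of the data. On each fold it averages $\psi(\widehat V,\widehat\omega)$, with $\widehat V$ and $\widehat\omega$ fitted on the other folds. It then averages the $K$ results.

### 4.2 Theoretical analysis

The carryover effect is measured by
$$\delta=\sup_{t,s}\sum_{s'}|p_t(s'|1,s)-p_t(s'|0,s)|\le2.$$

**Assumption 1 (Bounded rewards).** $|R_t|\le R_{\max}$ for all $t$.

Appendix A.1 lists the assumptions specific to each estimator.

**Theorem 1.** *For each of the three estimators, under its assumptions, there is a constant $c\ge1$ such that*
$$\Big|\mathrm{MSE}(\mathrm{AD})-\mathrm{MSE}(\mathrm{SB}^{(m)})-\frac{\mathcal A_m}{n}\Big|\le\frac{c\,\delta R_{\max}^2}{n}+\frac{c\,\zeta R_{\max}^2}{n}\tag{7}$$
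*whenever $\zeta\le1/c$. Here $\zeta$ is the estimator's remainder rate, given in Appendix A.2. The constant depends only on $d$, $K$ and the constants in Assumptions 2–4.*

When $\zeta\to0$, the lower half of (7) is the bound $\mathcal A_m/n-c\delta R_{\max}^2/n-o(1/n)$ of Wen et al. (2025). Appendix B.1 matches their assumptions and explicit remainders with ours. The upper half shows that AD is better for large $n$ whenever $\mathcal A_m<-c\delta R_{\max}^2$.

## 5. Discussion

The three estimators rank the designs alike because each is an average of the score (6), with nearly correct value functions and with weights near one. The design therefore matters mainly through the signs $z_t$ that multiply the reward errors.

Because the theorem concerns MSEs, rare samples with large errors matter. This affects the original statement in two places.

(i) For DRL, the original remainder is the product of two root mean squared nuisance errors. What is needed is the root mean square of their product. The original proof bounds the second by the first, and under that bound we recover its remainder exactly. Without some such condition the statement is false (Appendix B.2).

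(ii) For LSTD, we use a crude polynomial bound on the estimator. It holds automatically for a fixed horizon and basis. If these vary with $n$, it is an extra condition, which truncation or fourth-moment error rates can replace (Appendix B.1).

## A. Assumptions and Proofs

### A.1 Assumptions

Each assumption is imposed under both designs being compared.

**Assumption 2 (Polynomially bounded estimator).** $|\widehat{\mathrm{ATE}}|\le(nT)^\kappa R_{\max}$ for a constant $\kappa\ge0$.

**Assumption 3 (Stable linear model).** Model (3) holds, $|s|\le C_S$ on $\mathcal S$, and $|\Phi_t|\le\rho<1$. Moreover, $\mathrm{Cov}(S_t)\succeq\max(\nu,\bar c\delta)I$, where $\nu>0$ and $\bar c=C_S^2/(1-\rho)^2$.

**Assumption 4 (Bounded transitions and temporal differences).** $p_t(s'|a,s)\ge p_{\min}>0$ and $|\varepsilon_t|\le C_\varepsilon R_{\max}$.

Since transition probabilities sum to one, Assumption 4 implies that $\mathcal S$ has at most $1/p_{\min}$ elements.

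### A.2 The remainder in Theorem 1

For a pair $(U,w)$, put $x_0=0$ and
$$x_t=\max_{a,s}|w_t^a(s)-\omega_t^a(s)|,\qquad y_t=R_{\max}^{-1}\max_{a,s}|U_t^a(s)-V_t^a(s)|,$$
where $s$ ranges over the support of $S_t$. Evaluating these at the fitted functions, define
$$\mathrm{err}_\omega=\max\|x_t\|,\qquad \mathrm{err}_v=\max\|y_t\|,\qquad \mathrm{err}_\times=\max\|(x_{t-1}+x_t)y_t\|.$$
For LSTD, define also the approximation error
$$\mathrm{app}_\omega=\max\,\min_\theta\max_s|\varphi_t(s)^\top\theta-\omega_t^a(s)|.$$
The unlabeled maxima run over times, actions, folds and the two designs, as applicable. Theorem 1 holds with the following choices.

| Estimator | Assumptions | $\zeta$ |
|---|---|---|
| OLS | 1, 2, 3 | $\sqrt{\log(nT)/n}$ |
| DRL | 1, 4 | $\mathrm{err}_\omega+\mathrm{err}_v+\sqrt n\,\mathrm{err}_\times$ |
| LSTD | 1, 2, 4 | $\mathrm{app}_\omega+\sqrt{\log(nT)}\,\mathrm{err}_v+\sqrt n\,\mathrm{app}_\omega\mathrm{err}_v+n^{-1}$ |

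### A.3 Proof of Theorem 1: the common part

Rescale so that $R_{\max}=1$. We write $\lesssim$ for inequality up to a constant of the kind allowed in Theorem 1, and put $\lambda=\sqrt{\log(nT)/n}$. Define
$$\xi=\psi(V,1)-\mathrm{ATE}=\frac{V_1^1(S_1)-V_1^0(S_1)}{T}-\mathrm{ATE}+\frac2T\sum_tZ_t\varepsilon_t .$$
We have $|e_t|\le2$ and $|\varepsilon_t|\lesssim1$. The second bound is assumed for DRL and LSTD, and is checked for OLS in Step 1 of Appendix A.4. Hence $|\xi|\lesssim1$ and $\mathbb E\xi=0$.

**Lemma 1 (Summation by parts).** *Set $W_0^a=1$. For every pair $(U,w)$ and every trajectory,*
$$\psi(U,w)-\mathrm{ATE}-\xi=\frac1T\sum_{a,t}(2a-1)\Big[2\,\mathbb I(A_t=a)\{w_t^a(S_t)-1\}\varepsilon_t+(W_{t-1}^a-W_t^a)(U_t^a-V_t^a)(S_t)\Big].\tag{8}$$

*Proof.* The first terms in the brackets give $\psi(V,w)-\psi(V,1)$. The second terms give $\psi(U,w)-\psi(V,w)$. To see this, put $h_t=(U_t^a-V_t^a)(S_t)$. Since $h_{T+1}=0$,
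$$h_1+\sum_{t=1}^TW_t^a(h_{t+1}-h_t)=\sum_{t=1}^T(W_{t-1}^a-W_t^a)h_t.\qquad\square$$

**Lemma 2 (State distributions).** *We have $\sum_s|q_t^a(s)-q_t^{a,m}(s)|\le t\delta$. Under Assumption 4, also $|\omega_t^a-1|\le\delta/p_{\min}^2$.*

*Proof.* Conditioning on $A_t=a$ fixes the whole action sequence. We are therefore comparing two Markov chains with the same initial law, whose kernels differ by at most $\delta$ in the $\ell_1$ norm of each row. A kernel does not increase $\ell_1$ distances. So the distance $d_j$ between the two laws at time $j$ satisfies $d_1=0$ and $d_{j+1}\le d_j+\delta$.

Under Assumption 4, each kernel is a mixture that gives weight $p_{\min}$ to a jump to one fixed state. Hence $d_{j+1}\le(1-p_{\min})d_j+\delta$, which is Doeblin's contraction, and $d_t\le\delta/p_{\min}$. Finally, $q_t^{a,m}\ge p_{\min}$ for $t\ge2$, and $\omega_1^a=1$. $\square$

**Lemma 3 (Variance).** $\big|\mathbb E_{\mathrm{AD}}\,\xi^2-\mathbb E_{\mathrm{SB}^{(m)}}\,\xi^2-\mathcal A_m\big|\lesssim\delta$.

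*Proof.* Write $\varepsilon_t=e_t+\eta_t$, so that $\eta_t$ is $V_{t+1}^{A_t}(S_{t+1})$ minus its mean given $(S_t,A_t)$. By (i), $\eta_t$ has mean zero given all observations up to $R_t$. By (ii), $e_t$ has mean zero given the states and actions up to time $t$, which determine $\eta_1,\dots,\eta_{t-1}$.

It follows that the $\eta_t$ are uncorrelated with each other and with every $e_u$, and that $\mathbb E(Z_t\varepsilon_t\mid S_1)=0$. Since $Z_tZ_u=z_tz_u$ is nonrandom,
$$T^2\,\mathbb E\xi^2=\mathrm{Var}\big[V_1^1(S_1)-V_1^0(S_1)\big]+2\sum_{t,a,s}q_t^{a,m}(s)v_t(a,s)+4\sum_{t,u}z_tz_u\sigma_e(t,u).$$
Here $v_t(a,s)=\mathbb E(\eta_t^2\mid A_t=a,S_t=s)$ does not depend on the design, and $v_t(a,s)\lesssim1$ at each pair that occurs under either design.

The first term is common to both designs. Under AD we have $q_t^{a,T}=q_t^a$, so by Lemma 2 the second term changes by $\lesssim\sum_tt\delta\le T^2\delta$. By (1), the third term under AD exceeds that under $\mathrm{SB}^{(m)}$ by $T^2\mathcal A_m$. $\square$

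***Reduction.*** Let $\Delta=\widehat{\mathrm{ATE}}-\mathrm{ATE}-\mathbb P_n\xi$. It suffices to prove, under each design, that
$$\|\Delta\|\lesssim(\delta+\zeta)/\sqrt n.\tag{9}$$
Indeed, $\|\mathbb P_n\xi\|^2=\mathbb E\xi^2/n\lesssim1/n$ and $\delta+\zeta\le3$. Thus (9) gives
$$\big|\mathrm{MSE}-\mathbb E\xi^2/n\big|\le\|\Delta\|\big(2\|\mathbb P_n\xi\|+\|\Delta\|\big)\lesssim(\delta+\zeta)/n,$$
and Lemma 3 yields (7).

***Two sampling facts.*** Let $f$ be a function of one day with $|f|\le B$. First,
$$\|\mathbb P_If-\mathbb Ef\|\le B/\sqrt{|I|}.\tag{10}$$
Second, Hoeffding's (1963) inequality states that $\mathbb P(|\mathbb P_nf-\mathbb Ef|>x)\le2\exp\{-nx^2/(2B^2)\}$.

Given $O(T)$ functions with $B\lesssim1$, a union bound therefore provides a *typical event* $\Omega$. On $\Omega$, all their sample means are within $O(\lambda)$ of their expectations, and $\mathbb P(\Omega^c)\le(nT)^{-2\kappa-3}$. Under Assumption 2,
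$$\|\Delta\,\mathbb I(\Omega^c)\|\lesssim n^{-3/2}.$$
For OLS and LSTD we have $n^{-1}\lesssim\zeta$, so only $\|\Delta\,\mathbb I(\Omega)\|$ remains to be bounded.

### A.4 Proof of Theorem 1: OLS

Let $E_t=S_{t+1}-\mathbb E(S_{t+1}\mid S_t,A_t)$. No state regression is needed at $t=T$, so we set its coefficients and errors to zero.

**Step 1: population bounds.** Put $\mu_t=\mathbb E(S_t\mid A_1=1)-\mathbb E(S_t\mid A_1=0)$. By (3), $|\Gamma_t|\le C_S\delta$ and $\mu_{t+1}=\Phi_t\mu_t+z_t\Gamma_t$. Since $\mu_1=0$ and $\delta\le2$,
$$|\mu_t|\le C_S\delta/(1-\rho),\qquad |\mu_t|^2/4\le\bar c\delta/2.$$
The vector with blocks $1$, $Z_1$ and $S_t-\mathbb ES_t-\mu_tZ_1/2$ thus has second moment matrix
$$D_t=\mathrm{diag}\big(1,\,1,\,\mathrm{Cov}(S_t)-\mu_t\mu_t^\top/4\big)\succeq\min(1,\nu/2)\,I.$$
This vector equals $L_tX_t$ for a square matrix $L_t$ with $|L_t|\lesssim1$. So $G_t=\mathbb EX_tX_t^\top$ is invertible, and $|G_t^{-1}|=|L_t^\top D_t^{-1}L_t|\lesssim1$.

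Consequently $|\beta_t|\le|G_t^{-1}\mathbb E(X_tR_t)|\lesssim1$. The recursion for $b_t$ then gives $|b_t|\lesssim1$, and $\varepsilon_t=e_t+b_{t+1}^\top E_t$ satisfies $|\varepsilon_t|\lesssim1$.

**Step 2: the fitted slopes.** Put $N_t=|\mathbb P_nX_te_t|+|\mathbb P_nX_tE_t^\top|$. Both averages have mean zero, so $\|N_t\|\lesssim n^{-1/2}$ by (10).

Let $\Omega$ be the typical event for the entries of all $X_tX_t^\top$ and $X_tE_t^\top$. Recall that $\lambda=\zeta\le1/c$, and take $c$ large. On $\Omega$ we then have $|(\mathbb P_nX_tX_t^\top)^{-1}|\lesssim1$, and the least squares formula gives
$$|\widehat\beta_t-\beta_t|+|\widehat\Phi_t-\Phi_t|\lesssim N_t,\qquad|\widehat\Phi_t|\le\rho+O(\lambda)\le(1+\rho)/2.$$
The slope error $u_t=\widehat b_t-b_t$ satisfies $u_{T+1}=0$ and
$$u_t=\widehat\Phi_t^\top u_{t+1}+(\widehat\beta_t-\beta_t)+(\widehat\Phi_t-\Phi_t)^\top b_{t+1}.$$
Summing a geometric series gives $\|u_t\mathbb I(\Omega)\|\lesssim n^{-1/2}$.

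**Step 3: the identity.** On $\Omega$, choose the self-normalizing weights
$$w_t^a=\frac1{2\,\mathbb P_n\mathbb I(A_t=a)}=1+O(\lambda).$$
Consider a day with $A_t=a$. By (4), $R_t+\widehat V_{t+1}^a(S_{t+1})-\widehat V_t^a(S_t)$ is the reward regression residual plus $\widehat b_{t+1}^\top$ times the state regression residual. Both residuals sum to zero over such days, because $1$ and $A_t$ are regressors. Hence $\widehat{\mathrm{ATE}}=\mathbb P_n\psi(\widehat V,w)$, and $\Delta$ is the sample mean of (8).

The first term in the brackets of (8) has sample mean $O(\lambda N_t)$. In the second term, the intercept of $\widehat V_t^a-V_t^a$ cancels, because $\mathbb P_nW_{t-1}^a=\mathbb P_nW_t^a=1$. What remains is
$$u_t^\top\big\{\mathbb P_n(W_{t-1}^aS_t)-\mathbb P_n(W_t^aS_t)\big\}.$$
Both averages lie on the segment joining the sample means of $S_t$ in the groups $A_1=0$ and $A_1=1$. On $\Omega$, this segment has length at most $|\mu_t|+O(\lambda)\lesssim\delta+\lambda$. Therefore
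$$\|\Delta\,\mathbb I(\Omega)\|\lesssim\frac1T\sum_t\big\{\lambda\|N_t\|+(\delta+\lambda)\|u_t\mathbb I(\Omega)\|\big\}\lesssim\frac{\delta+\lambda}{\sqrt n}.$$
This proves (9). $\square$

### A.5 Proof of Theorem 1: DRL and LSTD

Let $B_0^a=1$ and $B_t^a=2\,\mathbb I(A_t=a)\omega_t^a(S_t)$ be the true weights. They are bounded by Lemma 2. The definition of $\omega$ and the Markov property give
$$\mathbb E\big[B_t^a\mathbb I(S_t=s)\big]=q_t^a(s)=\mathbb E\big[B_{t-1}^a\mathbb I(S_t=s)\big].$$
For a set $I$ of days, define
$$M_t(I)=\sum_{a,s}\Big\{\big|\mathbb P_I\big[\mathbb I(A_t=a,S_t=s)\varepsilon_t\big]\big|+\big|\mathbb P_I\big[(B_{t-1}^a-B_t^a)\mathbb I(S_t=s)\big]\big|\Big\}.$$
This sum involves at most $4/p_{\min}$ averages of bounded variables with mean zero. By (10), $\|M_t(I)\|\lesssim|I|^{-1/2}$.

Now average (8) over $I$, and split each term according to the value of $S_t$. In the first term, use $|w_t^a-1|\lesssim\delta+x_t$ from Lemma 2. In the second, replace $W$ by $B$, at a cost of at most $2(x_{t-1}+x_t)y_t$. This gives
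$$\big|\mathbb P_I\psi(U,w)-\mathrm{ATE}-\mathbb P_I\xi\big|\lesssim\frac1T\sum_t\big\{(\delta+x_t+y_t)M_t(I)+(x_{t-1}+x_t)y_t\big\}.\tag{11}$$
The bound holds sample by sample, so $U$ and $w$ may depend on the data in any way.

**DRL.** Apply (11) to each fold $I$, with $(U,w)=(\widehat V,\widehat\omega)$. By cross-fitting, $M_t(I)$ is independent of $(x_t,y_t)$. Taking norms and averaging over folds gives
$$\|\Delta\|\lesssim(\delta+\mathrm{err}_\omega+\mathrm{err}_v)/\sqrt n+\mathrm{err}_\times .$$
This proves (9). $\square$

**LSTD.** Let $w_t^a$ be a best uniform approximation to $\omega_t^a$ in the span of $\varphi_t$. It is nonrandom, and $x_t\le\mathrm{app}_\omega$. By (5), $\widehat{\mathrm{ATE}}=\mathbb P_n\psi(\widehat V,w)$.

Apply (11) with $I$ the set of all days. Let $\Omega$ be the typical event for the functions averaged in $M_1(I),\dots,M_T(I)$. Then $y_tM_t(I)\lesssim\lambda y_t$ on $\Omega$, so
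$$\|\Delta\,\mathbb I(\Omega)\|\lesssim(\delta+\mathrm{app}_\omega)/\sqrt n+\lambda\,\mathrm{err}_v+\mathrm{app}_\omega\mathrm{err}_v .$$
This proves (9) and completes the proof of Theorem 1. $\square$

## B. Additional Discussions

### B.1 Recovering the original statement

We compare with the detailed theorem in Appendix D.2 of Wen et al. (2025). They define $\mathrm{err}_\omega$ and $\mathrm{err}_v$ one state and action at a time. With at most $1/p_{\min}$ states, their definitions and ours agree up to a factor $\sqrt{2/p_{\min}}$. Averaging over $S_t$ instead also changes only constants, provided the positive probabilities of $S_1$ are bounded below.

In each case below, $\zeta R_{\max}^2/n$ is at most a constant times their remainder. In particular, $\zeta\le1/c$ holds for large $n$ whenever their remainder is $o(R_{\max}^2/n)$.

***OLS.*** Their linear model and Assumptions 1–5 imply our Assumptions 1–3, with $\kappa=0$. Their remainder is of order $R_{\max}^2n^{-3/2}\log(nT)$. Ours has $\sqrt{\log(nT)}$ in place of $\log(nT)$.

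***DRL.*** Our Assumption 4 combines their Assumptions 6 and 7. Their remainder corresponds to
$$\zeta=\mathrm{err}_\omega+\mathrm{err}_v+\sqrt n\,\mathrm{err}_\omega\mathrm{err}_v,$$
which tends to zero at the rates $\mathrm{err}_\omega,\mathrm{err}_v=o(n^{-1/4})$ used in their proof. Our bound gives this remainder whenever
$$\mathrm{err}_\times\lesssim\mathrm{err}_\omega\mathrm{err}_v.\tag{12}$$
This is the factorization they use in bounding their term $J_3$. It holds if the two nuisance estimators are independent. By Cauchy–Schwarz, it also holds if $\mathrm{err}_\omega$ and $\mathrm{err}_v$ are read as $L^4$ or almost sure bounds on $x_t$ and $y_t$.

***LSTD.*** We do not need (12) or their Assumption 8 on the basis. Their remainder corresponds to
$$\zeta=\sqrt{\log(nT)}\,(\mathrm{err}_\omega+\mathrm{err}_v)+\sqrt n\,\mathrm{err}_\omega\mathrm{err}_v,$$
where $\mathrm{err}_\omega$ is the error of their auxiliary estimator $\widehat\omega$. It suffices to check that $\mathrm{app}_\omega+n^{-1}\lesssim\mathrm{err}_\omega$.

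Their $\widehat\omega_t^a$ lies in the span of $\varphi_t$, and so does its expectation. Jensen's inequality gives $\mathrm{app}_\omega\le\mathrm{err}_\omega$.

Next, normalized to target $\omega_1^1=1$, their first ratio estimator solves
$$\mathbb P_n\big[\varphi_1(S_1)\{2A_1\widehat\omega_1^1(S_1)-1\}\big]=0.$$
We may suppose that $\mathrm{err}_\omega\le1/2$. Then $f=\mathbb E\widehat\omega_1^1$ lies in the span, takes values in $[1/2,3/2]$, and satisfies
$$\mathbb P_n[Z_1f(S_1)]=-2\,\mathbb P_n\big[A_1f(S_1)\{\widehat\omega_1^1(S_1)-1\}\big].$$
Taking norms gives $1/(2\sqrt n)\le3\,\mathrm{err}_\omega$, as required.

***Assumption 2 for LSTD.*** Fix $T$ and the bases. The Gram matrix in (5) dominates $n^{-1}\sum_{s\in J}\varphi_t(s)\varphi_t(s)^\top$, where $J$ is the set of states visited at time $t$ with action $a$. The two matrices have the same range. There are finitely many sets $J$, so the pseudoinverse of the Gram matrix has norm $O(n)$. Backward induction gives $|\widehat{\mathrm{ATE}}|\le(Cn)^TR_{\max}$ for some $C$, and Assumption 2 follows.

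If $T$ or the bases vary with $n$, either of the following can replace Assumption 2.

- *Truncate the estimator at $\pm nR_{\max}$.* Truncation is 1-Lipschitz and fixes $\mathrm{ATE}+\mathbb P_n\xi$ for large $n$, so the bounds on $\Omega$ persist.
- *Read $\mathrm{err}_v$ as an $L^4$ bound on $y_t$.* Since $\mathbb EM_t(I)^4\lesssim n^{-2}$, Cauchy–Schwarz gives $\|y_tM_t(I)\|\lesssim\mathrm{err}_v/\sqrt n$. Then (11) proves (9) without any typical event.

### B.2 A condition on the joint error is necessary

**Proposition 1.** *For DRL, the lower bound in (7) can fail if $\mathrm{err}_\times$ is replaced by $\mathrm{err}_\omega\mathrm{err}_v$. This can happen with bounded nuisance estimators whose root mean squared errors are $o(n^{-1/4})$.*

*Proof.* Take $T=2$, $m=1$ and $R_{\max}=1$. Let the states be independent fair bits, unaffected by the actions, and let all rewards be zero. Then $\delta=\mathcal A_1=\mathrm{ATE}=0$, $V=0$ and $\omega=1$.

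Under AD, use the true nuisance functions, so that $\mathrm{MSE}(\mathrm{AD})=0$. Under $\mathrm{SB}^{(1)}$, do the same on each fold unless its first $\ell=\lceil\frac23\log_2n\rceil$ training days all start in state $1$. In that case, set $\widehat V_1^1=1$ and $\widehat\omega_1^1=0$, and keep the other functions exact.

Then $\mathrm{err}_\omega=\mathrm{err}_v=2^{-\ell/2}\asymp n^{-1/3}$. The score equals $1/2$ throughout an affected fold and $0$ on any other fold. Hence
$$\mathrm{MSE}(\mathrm{SB}^{(1)})\ge2^{-\ell}/(2K)^2\asymp n^{-2/3}.$$
The modified bound would require $\mathrm{MSE}(\mathrm{SB}^{(1)})=O(n^{-7/6})$. $\square$

### B.3 Strict alternation across days

Suppose that the first day's initial action is a fair coin, that initial actions then alternate, and that the days are independent given that coin. For DRL, use fixed folds in which the numbers of odd and even days differ by at most one. Theorem 1 continues to hold.

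To see this, condition on the coin. Since $\mathbb E(\xi\mid A_1)=0$ and each initial action is marginally fair, we still have $\|\mathbb P_n\xi\|^2=\mathbb E\xi^2/n$. For $|f|\le B$, and $I$ a fold or the whole sample, the conditional mean of $\mathbb P_If$ is within $B/|I|$ of $\mathbb Ef$. The two sampling facts therefore hold conditionally, with different constants. Each fold is also conditionally independent of its training data. These are the only properties of the sampling scheme used in Appendix A.
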